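# A short proof of the convergence of maximal variation problems to a covariance control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gensbittel proved that the normalized maximal $V$-variation of $\mathbb R^d$-valued martingales, with terminal law dominated by a given square-integrable law, converges to the value $V_\infty$ of a covariance control problem. His assumptions are that $V$ is nonnegative, nondegenerate, homogeneous, concave and Lipschitz for a Wasserstein distance of order $p<2$, and that its envelope over laws with a given covariance is quasiconvex on $L^2$. We give a simpler proof under the same assumptions. A discrete-time coupling shows that two such Lipschitz functions with the same envelope have asymptotically the same maximal variation. The function $V_\infty$ has the same envelope as $V$, and it equals its own maximal variation for every number of steps. The theorem follows from these two facts. The same construction recovers the convergence of asymptotically optimal martingales to the set of continuous-time optimizers.

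*Key words and phrases.* Maximal variation, martingales, repeated games, invariance principle.

## 1. Introduction

This note concerns the covariance control problem

$$V_\infty(\mu)\triangleq\sup\big\{\mathbb E\langle L,Z_1\rangle\;:\;[\![L]\!]=\mu,\ [\![Z]\!]\in Q_\Gamma\big\}.\tag{1}$$

Here $[\![\cdot]\!]$ denotes the law of a random variable, and $\Gamma$ is a compact convex set of covariance matrices. The set $Q_\Gamma$ consists of the laws of continuous $\mathbb R^d$-valued martingales $(Z_t)_{t\in[0,1]}$ such that, almost surely,

$$Z_0=0\quad\text{and}\quad\langle Z\rangle_t-\langle Z\rangle_s\in(t-s)\Gamma\quad\text{for all }s<t.\tag{2}$$

Gensbittel [3] identified (1) as the limit of discrete-time problems that come from repeated games with incomplete information. His theorem extends the one-dimensional result of De Meyer [1], which in turn extends that of Mertens and Zamir [6] on the $L^1$-variation of bounded martingales. We give a shorter proof, in which one argument yields both the upper and the lower bound.

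**The problem of maximal variation.** Write $\Delta^2$ for the laws on $\mathbb R^d$ with finite second moment, and $\Delta_0^2$ for the centered ones. For $\mu\in\Delta^2$, let $\mathcal M_n(\mu)$ be the class of martingales $(L_k)_{0\le k\le n}$ with $L_0$ constant and $[\![L_n]\!]\preceq\mu$ in the convex order. Given $V:\Delta_0^2\to\mathbb R$, set

$$\Psi_n[V](L)\triangleq\mathbb E\sum_{k=1}^nV([\![L_k-L_{k-1}\mid L_0,\dots,L_{k-1}]\!]),\qquad V_n(\mu)\triangleq\frac1{\sqrt n}\sup_{L\in\mathcal M_n(\mu)}\Psi_n[V](L).$$

**Assumptions on $V$.** Let $\mathbb M_d$ be the space of $d\times d$ matrices and $S_+^d$ the cone of nonnegative symmetric ones. The *envelope* of a function $U:\Delta_0^2\to\mathbb R$ is

$$r_U(P)\triangleq\sup\{U(\nu):\nu\in\Delta_0^2,\ \operatorname{cov}(\nu)=P\},\qquad P\in S_+^d.$$

We write $r=r_V$. The assumptions are those of [3].

- (A1) $V\ge0$, and every line through $0$ carries some $\nu\in\Delta_0^2$ with $V(\nu)>0$.
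- (A2) For some $p\in[1,2)$, $V$ is $\gamma$-Lipschitz with respect to the Wasserstein distance $d_{W_p}$.
- (A3) $V([\![\lambda X]\!])=\lambda V([\![X]\!])$ for $\lambda>0$ and centered $X\in L^2$.
- (A4) $V$ is concave with respect to mixtures of laws.
- (A5) $Y\mapsto r(\operatorname{cov}(Y))$ has convex sublevel sets in the space $L^2$ of $\mathbb R^d$-valued variables on an atomless probability space.

**Main results.** From now on $\Gamma$ is the convex hull of

$$G\triangleq\big\{Q\in S_+^d:\operatorname{Tr}(\sqrt Q\,M)\le1\text{ for all }M\in\mathbb M_d\text{ with }r(MM^T)\le1\big\}.$$

**Theorem 1.1** ([3, Theorem 1.3]). *Assume A1–A5. The set $Q_\Gamma$ is compact and convex. For every $\mu\in\Delta^2$, the supremum in (1) is attained and*

$$\lim_{n\to\infty}V_n(\mu)=V_\infty(\mu).$$

The idea is to use $V_\infty$ itself as a one-step payoff, in place of $V$. We prove two facts.

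1. For functions satisfying A2, the asymptotic maximal variation depends only on the envelope (Proposition 3.1).
2. The function $V_\infty$ satisfies A2, has envelope $r$, and equals its own maximal variation for every $n$ (Lemma 3.5 and Proposition 3.6).

The proof also gives the companion result on maximizers. Let $\mathcal M(\preceq_\mu)$ be the set of laws of càdlàg martingales on $[0,1]$ whose terminal law is dominated by $\mu$. For such a law $\mathbb P$, let $H(\mathbb P)$ be the supremum of $\mathbb E\langle X_1,Z_1\rangle$ over $\mathbb R^{2d}$-valued martingales $(X,Z)$ with $[\![X]\!]=\mathbb P$ and $[\![Z]\!]\in Q_\Gamma$.

**Theorem 1.2** ([3, Theorem 1.4]). *Assume A1–A5 and let $\mu\in\Delta^2$. Let $L^n\in\mathcal M_n(\mu)$ satisfy $n^{-1/2}\Psi_n[V](L^n)-V_n(\mu)\to0$. Then the laws of $(L^n_{\lfloor nt\rfloor})_{t\in[0,1]}$ are relatively compact in the Meyer–Zheng topology, and each limit point maximizes $H$ over $\mathcal M(\preceq_\mu)$.*

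In [3], the two bounds in Theorem 1.1 are proved separately. The upper bound uses polarity in $L^2$, measurable selections and functional limit theorems for martingales. The lower bound uses Brownian representations, a density result for controls, a Wasserstein central limit theorem and a discretization on two scales. Our proof needs no central limit theorem, martingale representation or measurable selection.

Several ingredients are borrowed, and we prove them all here. The coupling in Lemma 3.3 is that of Sakhanenko [9]. Dolinsky [2, Lemma 3.2] adapted it to martingales with bounded conditional third moments in order to approximate $G$-expectations. The Taylor estimate that accompanies it goes back to Lindeberg [5]. Our increments have no such moment bounds, and Lemma 3.2 is what makes the method apply. Lemma 2.1(ii) and Lemma 2.2(i),(iii) correspond to Lemmas 2.3, 3.9 and 2.6 of [3]. Proposition 3.6 is an $n$-step form of the scaling and dynamic programming relations [3, Lemmas 4.8 and 4.9], which serve there to study optimizers once convergence is known.

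Section 2 contains two preliminary lemmas. Theorem 1.1 is proved in section 3 and Theorem 1.2 in section 4. The appendix states the classical facts (F1)–(F6) that we use.

**Glossary of notations.**

- $[\![X\mid\mathcal F]\!]$ is the conditional law of $X$ given $\mathcal F$.
- $\|X\|_q$ is the $L^q$ norm of $X$, and $\|\nu\|_2^2=\int|x|^2d\nu$.
- $g_s$ is the density of $\mathcal N(0,s^2I_d)$, and $\|\cdot\|_{L^1}$ is the norm of $L^1(\mathbb R^d,dx)$.
- A function on $\Delta_0^2$ is *admissible* if it is $d_{W_p}$-Lipschitz for some $p\in[1,2)$. It is then Lipschitz, with the same constant, for every order in $[p,2]$.

Probability spaces are enlarged whenever needed, and atoms of probability zero are ignored.

## 2. Properties of the discrete-time problem

### 2.1. The function $r$ and the set $\Gamma$

**Lemma 2.1.** *The set $\Gamma$ is nonempty and compact, and $\operatorname{Tr}Q\le\gamma^2$ for $Q\in\Gamma$. Moreover:*

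(i) *If $X,S\in L^2$ are centered and $\operatorname{cov}(S)\in\Gamma$, then $\mathbb E\langle X,S\rangle\le r(\operatorname{cov}(X))$.*

(ii) *For each $P\in S_+^d$ there is $D\in\mathbb M_d$ with $DD^T\in G$ and $\operatorname{Tr}(\sqrt P\,D^T)=r(P)$.*

*Proof.* By A3, $V(\delta_0)=0$, so A1 and A2 give $0\le r(P)\le\gamma\sqrt{\operatorname{Tr}P}$. The function $\rho(M)\triangleq r(MM^T)$ is positively homogeneous by A3. Hence

$$Q\in G\iff\operatorname{Tr}(\sqrt Q\,M)\le\rho(M)\ \text{ for all }M\in\mathbb M_d.\tag{3}$$

Thus $G$ is closed and contains $0$. Taking $M=\sqrt Q$ gives $\operatorname{Tr}Q\le\gamma^2$ on $G$, and the first assertion follows.

(i) By A4, $r$ is concave. It is also nondecreasing, because for $P,P'\in S_+^d$ the function $t\mapsto r(P+tP')$ is concave and nonnegative on $[0,\infty)$.

Write $Q=\operatorname{cov}(S)$ as a convex combination $\sum_i\lambda_iQ_i$ of elements of $G$. Let $NS$, with $N\in\mathbb M_d$, be the linear regression of $X$ on $S$. The residual $X-NS$ is uncorrelated with $S$, so $NQN^T\le\operatorname{cov}(X)$. Applying (3) to $Q_i$ and $M=N\sqrt{Q_i}$, we get

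$$\mathbb E\langle X,S\rangle=\sum_i\lambda_i\operatorname{Tr}(NQ_i)\le\sum_i\lambda_i\,r(NQ_iN^T)\le r(NQN^T)\le r(\operatorname{cov}(X)).$$

(ii) Apply A5 to the variables $MY$, with $Y$ a fixed standard Gaussian vector. It shows that $\rho$ has convex sublevel sets. Being nonnegative and positively homogeneous, $\rho$ is therefore convex.

Let $D$ be a subgradient of $\rho$ at $\sqrt P$. By homogeneity, $\operatorname{Tr}(MD^T)\le\rho(M)$ for all $M$, with equality at $M=\sqrt P$. Write $D=\sqrt Q\,O$ with $Q=DD^T$ and $O$ orthogonal. Then

$$\operatorname{Tr}(\sqrt Q\,M)=\operatorname{Tr}(MOD^T)\le\rho(MO)=\rho(M),$$

so $Q\in G$. □

### 2.2. The variation in a general filtration

Let $X=(X_k,\mathcal F_k)_{0\le k\le n}$ be a square-integrable martingale with $\mathcal F_0$ trivial. For admissible $U$, put

$$\xi_k\triangleq\sqrt n\,(X_k-X_{k-1}),\qquad\nu_k\triangleq[\![\xi_k\mid\mathcal F_{k-1}]\!],\qquad J_U(X)\triangleq\frac1n\sum_{k=1}^n\mathbb E\,U(\nu_k).$$

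We call $X$ *finite* if $\mathcal F_n$ is finite. Let $\mathfrak M_n(\mu)$ be the class of these martingales, finite or not, with $[\![X_n]\!]\preceq\mu$, and define

$$T_nU(\mu)\triangleq\sup_{X\in\mathfrak M_n(\mu)}J_U(X).$$

By orthogonality of increments, every $X\in\mathfrak M_n(\mu)$ satisfies

$$\frac1n\sum_{k=1}^n\mathbb E\|\nu_k\|_2^2=\|X_n-X_0\|_2^2\le\|\mu\|_2^2.\tag{4}$$

**Lemma 2.2.** *Let $U$ be admissible, with Lipschitz constant $\gamma$.*

(i) *If $X$ and $X'$ have the same filtration, then $|J_U(X)-J_U(X')|\le\gamma\|X_n-X'_n\|_2$.*

(ii) *For $X\in\mathfrak M_n(\mu)$ and $\varepsilon>0$, there is a finite $X'\in\mathfrak M_n(\mu)$ with $\max_k\|X_k-X'_k\|_2\le\varepsilon$ and $|J_U(X)-J_U(X')|\le\varepsilon$.*

(iii) *$V_n=T_nV$.*

*Proof.* (i) We have $d_{W_2}^2(\nu_k,\nu'_k)\le\mathbb E[|\xi_k-\xi'_k|^2\mid\mathcal F_{k-1}]$. By Cauchy–Schwarz and orthogonality,

$$|J_U(X)-J_U(X')|\le\gamma\Big(\frac1n\sum_k\|\xi_k-\xi'_k\|_2^2\Big)^{1/2}\le\gamma\|X_n-X'_n\|_2.$$

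(ii) Fix $\delta>0$. By separability (F4), choose for $1\le k\le n$ an $\mathcal F_k$-measurable $\hat X_k$ and an $\mathcal F_{k-1}$-measurable $\hat\nu_k$, both taking finitely many values, such that

$$\|X_k-\hat X_k\|_2\le\delta,\qquad\|d_{W_2}(\nu_k,\hat\nu_k)\|_2\le\delta.$$

Let $\mathcal F'_k\subset\mathcal F_k$ be generated by the $\hat X_j$ with $j\le k$ and the $\hat\nu_j$ with $j\le k+1$. Set $X'_k=\mathbb E[X_n\mid\mathcal F'_k]$. By Jensen's inequality, $X'\in\mathfrak M_n(\mu)$. Since $X'_k$ is the orthogonal projection of $X_k$ on $L^2(\mathcal F'_k)$, we have $\|X_k-X'_k\|_2\le\delta$.

On each atom of $\mathcal F'_{k-1}$, the law $\bar\nu_k\triangleq[\![\xi_k\mid\mathcal F'_{k-1}]\!]$ is the average of $\nu_k$, while $\hat\nu_k$ is constant. So (F4) gives $\|d_{W_2}(\bar\nu_k,\hat\nu_k)\|_2\le\delta$. Also,

$$\|d_{W_2}(\bar\nu_k,\nu'_k)\|_2\le\|\xi_k-\xi'_k\|_2\le2\delta\sqrt n.$$

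Hence $|J_U(X)-J_U(X')|\le2\gamma\delta(1+\sqrt n)$, and it suffices to take $\delta$ small.

(iii) By A3, $J_V=n^{-1/2}\Psi_n[V]$ for a martingale in its natural filtration, so $V_n\le T_nV$. For a finite martingale, passing to the natural filtration replaces the conditional laws by finite mixtures of them. By A4 this does not decrease $J_V$. The reverse inequality now follows from (ii). □

## 3. Convergence to the control problem

Theorem 1.1 will follow from Propositions 3.1 and 3.6.

### 3.1. An invariance principle

**Proposition 3.1.** *Let $U$ and $W$ be admissible with $r_U=r_W$, and let $\mu\in\Delta^2$ and $\varepsilon>0$. For all large $n$, every $X\in\mathfrak M_n(\mu)$ can be coupled with a finite $\tilde X\in\mathfrak M_n(\mu)$, having its own filtration, so that*

$$J_W(\tilde X)\ge J_U(X)-\varepsilon\qquad\text{and}\qquad\max_k\|X_k-\tilde X_k\|_2\le\varepsilon.$$

*In particular, by symmetry, $T_nU(\mu)-T_nW(\mu)\to0$.*

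We will replace each conditional law $\nu_k$ by a law that is almost as good for $W$ as $\nu_k$ is for $U$. The first lemma constructs this law, changing only the part of $\nu_k$ inside a large ball.

**Lemma 3.2.** *Let $U$ and $W$ be admissible with $r_U=r_W$, and let $\varepsilon>0$. There is a function $\omega$, with $s^2\omega(s)\to0$ as $s\to\infty$, that has the following property. For every $\nu\in\Delta_0^2$ there is $\kappa\in\Delta_0^2$ with $\operatorname{cov}(\kappa)=\operatorname{cov}(\nu)$ and*

$$U(\nu)\le W(\kappa)+\varepsilon(1+\|\nu\|_2^2),\tag{5}$$

$$\|g_s*\nu-g_s*\kappa\|_{L^1}\le\omega(s)\quad\text{for all }s>0.\tag{6}$$

*Proof.* Take $p\in[1,2)$ and $\gamma$ valid for both $U$ and $W$. Fix $K$ with $8\gamma K^{1-2/p}\le\varepsilon/2$.

*Step 1: finitely many nearly optimal laws.* A centered vector with covariance $P$ can be written $\sqrt P\,\theta$, with $\theta$ centered and $\operatorname{cov}(\theta)=I_d$: invert $\sqrt P$ on its range and add independent Gaussian noise on its kernel. So $r_W(P)$ is the supremum of $W([\![\sqrt P\,\theta]\!])$ over such $\theta$. These functions are all $\gamma$-Lipschitz in $\sqrt P$ for the Euclidean norm, and hence so is $r_W$. By compactness, there are finitely many such vectors $\theta_1,\dots,\theta_m$ with

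$$\max_iW([\![\sqrt P\,\theta_i]\!])>r_W(P)-\varepsilon/2\qquad\text{whenever }\operatorname{Tr}P\le K^2.\tag{7}$$

*Step 2: construction of $\kappa$.* Let $\xi$ have law $\nu$. Put $A=\{|\xi|\le K\}$ and $e=\|\xi\mathbf 1_{A^c}\|_p$. Since $e^p\le K^{p-2}\|\nu\|_2^2$,

$$e\le K^{1-2/p}(1+\|\nu\|_2^2).\tag{8}$$

Let $b$ and $P$ be the mean and covariance of $[\![\xi\mid A]\!]$, which we take to be $\delta_0$ if $\mathbb P(A)=0$. Then $|b|\le K$ and $\operatorname{Tr}P\le K^2$. For a centered $\theta$ with covariance $P$, independent of $\xi$, define

$$\xi^\theta\triangleq(b+\theta)\mathbf 1_A+\xi\mathbf 1_{A^c}.$$

This vector has the same mean and covariance as $\xi$. Since $b\,\mathbb P(A)=-\mathbb E[\xi\mathbf 1_{A^c}]$, we have $|b|\le e+K\,\mathbb P(A^c)\le2e$. By independence, $\|\theta\mathbf 1_{A^c}\|_p\le K\,\mathbb P(A^c)^{1/p}\le e$. Therefore

$$\|\xi^\theta-\theta\|_p=\|b\mathbf 1_A+(\xi-\theta)\mathbf 1_{A^c}\|_p\le4e.$$

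We use this bound twice. If $b+\theta$ has law $[\![\xi\mid A]\!]$, then $\xi^\theta$ has law $\nu$, so

$$U(\nu)\le r_U(P)+4\gamma e.$$

Next let $\theta$ have law $[\![\sqrt P\,\theta_i]\!]$, with $i$ attaining the maximum in (7), and set $\kappa\triangleq[\![\xi^\theta]\!]$. Then

$$W(\kappa)\ge r_W(P)-\varepsilon/2-4\gamma e.$$

Together with (8) and the choice of $K$, these inequalities give (5).

*Step 3: smoothing.* The second and third derivatives of $g_1$ are integrable. Hence the second-order Taylor expansion of $x\mapsto g_s(\cdot-x)$ at $0$ has a remainder of $L^1$ norm at most $c\min(|x/s|^2,|x/s|^3)$, where $c$ depends only on $d$. Now

$$\nu-\kappa=\mathbb P(A)\big([\![\xi\mid A]\!]-[\![b+\sqrt P\,\theta_i]\!]\big).$$

The two laws on the right have the same moments up to order two, so the Taylor polynomials cancel. Put $\Theta=K(1+\max_j|\theta_j|)$, which belongs to $L^2$ and does not depend on $\nu$. We have $|b+\sqrt P\,\theta_i|\le\Theta$, and $|\xi|\le K\le\Theta$ on $A$. Thus (6) holds with

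$$\omega(s)=2c\,s^{-2}\,\mathbb E[\Theta^2\min(1,\Theta/s)].$$

By dominated convergence, $s^2\omega(s)\to0$. □

The second lemma carries out all the replacements on one probability space. It is the coupling of [9, 2], run backward in time.

**Lemma 3.3.** *Let $X$ be a finite martingale and $s>0$. For $1\le k\le n$, let $\kappa_k$ be an $\mathcal F_{k-1}$-measurable random law on $\mathbb R^d$. There are random vectors $\eta_0,\dots,\eta_n$, each with density $g_s$, and $\zeta_1,\dots,\zeta_n$ such that, with $\mathcal G_k=\mathcal F_k\vee\sigma(\zeta_1,\dots,\zeta_k)$,*

$$[\![\zeta_k\mid\mathcal G_{k-1}]\!]=\kappa_k,\qquad\mathbb P(\eta_{k-1}+\zeta_k\ne\eta_k+\xi_k)\le\mathbb E\|g_s*\nu_k-g_s*\kappa_k\|_{L^1}.$$

*Proof.* Take $\eta_n$ with density $g_s$ and uniform variables $\alpha_1,\dots,\alpha_n$, independent of each other and of $\mathcal F_n$. We proceed by backward induction. Suppose that $\eta_k$ has density $g_s$, is independent of $\mathcal F_k$, and is measurable with respect to $\mathcal F_n\vee\sigma(\eta_n,\alpha_{k+1},\dots,\alpha_n)$.

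Condition on an atom $a$ of $\mathcal F_{k-1}$. Then $\eta_k+\xi_k$ has density $g_s*\nu_k$, while the sum of a pair with law $g_s\otimes\kappa_k$ has density $g_s*\kappa_k$. By maximal coupling (F2) and transfer (F1), we can define on $a$

$$(\eta_{k-1},\zeta_k)=f_{k,a}(\eta_k+\xi_k,\alpha_k)\tag{9}$$

so that this pair has conditional law $g_s\otimes\kappa_k$, and its sum differs from $\eta_k+\xi_k$ with conditional probability at most $\|g_s*\nu_k-g_s*\kappa_k\|_{L^1}$. In particular, $\eta_{k-1}$ has density $g_s$ and is independent of $\mathcal F_{k-1}$, so the induction continues.

The variables $\alpha_1,\dots,\alpha_{k-1}$ are independent of $\mathcal F_n\vee\sigma(\eta_{k-1},\zeta_k)$. Hence $\zeta_k$ has conditional law $\kappa_k$ given $\mathcal F_{k-1}\vee\sigma(\eta_{k-1},\alpha_1,\dots,\alpha_{k-1})$. By (9), this $\sigma$-field contains $\mathcal G_{k-1}$. □

*Proof of Proposition 3.1.* It suffices to obtain errors bounded by a fixed multiple of $\varepsilon$. By Lemma 2.2(ii), we may then assume that $X$ is finite, and we need not make $\tilde X$ finite.

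Let $\omega$ be given by Lemma 3.2. Since $n\,\omega(\delta\sqrt n)\to0$ for each $\delta>0$, there is a positive sequence $\delta_n\to0$ with $n\,\omega(\delta_n\sqrt n)\to0$. On each atom of $\mathcal F_{k-1}$, let $\kappa_k$ be the law that Lemma 3.2 associates with $\nu_k$. Apply Lemma 3.3 with $s=\delta_n\sqrt n$, and consider the $(\mathcal G_k)$-martingale

$$Y_k\triangleq X_0+\frac1{\sqrt n}(\zeta_1+\dots+\zeta_k).$$

By (5) and (4),

$$J_W(Y)\ge J_U(X)-\varepsilon(1+\|\mu\|_2^2).\tag{10}$$

Outside an event $E$ of probability at most $n\,\omega(\delta_n\sqrt n)$, we have $\zeta_j-\xi_j=\eta_j-\eta_{j-1}$ for all $j$. There the sums telescope to $Y_k-X_k=(\eta_k-\eta_0)/\sqrt n$. Moreover $\|Y_k\|_2=\|X_k\|_2\le\|\mu\|_2$, because $\kappa_j$ and $\nu_j$ have the same covariance. Splitting according to $E$ gives

$$\|X_k-Y_k\|_2^2=2\,\mathbb E\langle X_k,X_k-Y_k\rangle\le4\|\mu\|_2\big(\delta_n\sqrt d+\|X_k\mathbf 1_E\|_2\big).$$

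Since $[\![X_k]\!]\preceq\mu$, for every $C>0$ we have

$$\|X_k\mathbf 1_E\|_2^2\le C\,\mathbb P(E)+\int(|x|^2-C)^+d\mu(x).$$

Therefore $\max_k\|X_k-Y_k\|_2\le\beta_n$, where $\beta_n\to0$ does not depend on $X$.

Finally, set $\tilde X_k=\mathbb E[X_n\mid\mathcal G_k]$. Its terminal value is $X_n$, so $\tilde X\in\mathfrak M_n(\mu)$. We have $\|\tilde X_k-Y_k\|_2\le\beta_n$, and hence $\|\tilde X_k-X_k\|_2\le2\beta_n$. Lemma 2.2(i) gives $J_W(\tilde X)\ge J_W(Y)-\gamma\beta_n$, and (10) completes the proof. □

### 3.2. The control problem as a fixed point

For fixed $n$, we cut a continuous process $Z$ with $Z_0=0$ into the rescaled pieces

$$Z^{(k)}_u\triangleq\sqrt n\,\big(Z_{(k-1+u)/n}-Z_{(k-1)/n}\big),\qquad u\in[0,1],\quad1\le k\le n.$$

Conversely, any $n$ continuous processes starting from $0$ are the pieces of a unique such $Z$.

**Lemma 3.4.** (i) *The set $Q_\Gamma$ is compact and convex, and $\|Z_1\|_4$ is bounded over $[\![Z]\!]\in Q_\Gamma$.*

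(ii) *$[\![Z]\!]\in Q_\Gamma$ if and only if $[\![Z^{(k)}\mid Z^{(1)},\dots,Z^{(k-1)}]\!]\in Q_\Gamma$ almost surely for each $k$.*

*Proof.* Let $Z$ be continuous and square-integrable, with $Z_0=0$ and natural filtration $(\mathcal F^Z_t)$. We claim that $[\![Z]\!]\in Q_\Gamma$ if and only if, for all $s<t$,

$$\mathbb E[Z_t-Z_s\mid\mathcal F^Z_s]=0,\qquad\mathbb E[(Z_t-Z_s)(Z_t-Z_s)^T\mid\mathcal F^Z_s]\in(t-s)\Gamma.\tag{11}$$

For a martingale, the second expectation equals $\mathbb E[\langle Z\rangle_t-\langle Z\rangle_s\mid\mathcal F_s^Z]$, so (2) implies (11). Conversely, let $h(A)=\max_{Q\in\Gamma}\operatorname{Tr}(AQ)$ for symmetric $A$. Under (11), $\operatorname{Tr}(A\langle Z\rangle_t)-t\,h(A)$ is a continuous supermartingale of finite variation, so it is nonincreasing (F5). Taking $A$ in a countable dense set gives (2).

(i) By (F5) and the boundedness of $\Gamma$, we have $\mathbb E|Z_t-Z_s|^4\le C(t-s)^2$ uniformly on $Q_\Gamma$, and $Q_\Gamma$ is tight. Condition (11) is equivalent to

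$$\mathbb E\Big[\varphi(Z)\Big(\langle v,Z_t-Z_s\rangle+\langle A(Z_t-Z_s),Z_t-Z_s\rangle-(t-s)h(A)\Big)\Big]\le0$$

for all $v\in\mathbb R^d$, all symmetric $A$, and all bounded continuous $\varphi\ge0$ that depend only on the path up to time $s$. These inequalities are linear in the law. They pass to weak limits by the fourth-moment bound. So $Q_\Gamma$ is convex and closed.

(ii) Suppose $[\![Z]\!]\in Q_\Gamma$. By (11), scaling and iterated conditioning, almost every conditional law of $Z^{(k)}$ given the earlier pieces satisfies (11) at all rational times. By Doob's inequality, almost every such law also integrates $\sup_u|Z^{(k)}_u|^2$. Dominated convergence, with $s$ approached from the right, then extends (11) to all times.

Conversely, the condition on the pieces gives (11) when $s$ and $t$ lie in the same interval $[(k-1)/n,k/n]$. The general case follows by addition, since successive increments are conditionally orthogonal and $\Gamma$ is closed and convex. □

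**Lemma 3.5.** *The supremum in (1) is attained, and $V_\infty$ is nondecreasing for the convex order. Its restriction to $\Delta_0^2$ is admissible and has envelope $r$.*

*Proof.* The joint laws allowed in (1) form a compact set. On this set $\langle L,Z_1\rangle$ is bounded in $L^{4/3}$ by Hölder's inequality. Its expectation is therefore continuous and attains its maximum.

If $[\![L]\!]\preceq\mu$, then (F3) and (F1) provide $L'$ with law $\mu$ and $\mathbb E[L'\mid L,Z]=L$. Thus $\mathbb E\langle L',Z_1\rangle=\mathbb E\langle L,Z_1\rangle$, which proves monotonicity.

Likewise, (F1) lets us adjoin to $(L,Z)$ a variable $L'$ of any prescribed law in $\Delta^2$, coupled with $L$ optimally for $d_{W_{4/3}}$. The bound $|\mathbb E\langle L-L',Z_1\rangle|\le\|L-L'\|_{4/3}\|Z_1\|_4$ then shows that $V_\infty$ is $d_{W_{4/3}}$-Lipschitz.

By (11), $\operatorname{cov}(Z_1)\in\Gamma$, so Lemma 2.1(i) gives $r_{V_\infty}\le r$. Given $P$, take $D$ from Lemma 2.1(ii) and a standard Brownian motion $B$. The choice $L=\sqrt P\,B_1$, $Z=DB$ gives $V_\infty(\mathcal N(0,P))\ge r(P)$. □

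**Proposition 3.6.** *For every $n$, $T_nV_\infty=V_\infty$ on $\Delta^2$. Moreover, every finite $X\in\mathfrak M_n(\mu)$ can be coupled with a process $Z$ such that $[\![Z]\!]\in Q_\Gamma$, the pair $(X_k,Z_{k/n})_k$ is a martingale, and $\mathbb E\langle X_n,Z_1\rangle=J_{V_\infty}(X)$.*

*Proof.* Whenever $(X_k,Z_{k/n})_k$ is a square-integrable martingale with $Z_0=0$,

$$\mathbb E\langle X_n,Z_1\rangle=\frac1n\sum_{k=1}^n\mathbb E\langle\xi_k,Z^{(k)}_1\rangle.\tag{12}$$

Let $(L,Z)$ be optimal in (1), and set $\mathcal F_k=\sigma(Z^{(1)},\dots,Z^{(k)})$ and $X_k=\mathbb E[L\mid\mathcal F_k]$. Then $X\in\mathfrak M_n(\mu)$. Lemma 3.4(ii) gives $\mathbb E[\langle\xi_k,Z^{(k)}_1\rangle\mid\mathcal F_{k-1}]\le V_\infty(\nu_k)$. By (12),

$$V_\infty(\mu)=\mathbb E\langle X_n,Z_1\rangle\le J_{V_\infty}(X)\le T_nV_\infty(\mu).$$

Now let $X\in\mathfrak M_n(\mu)$ be finite. On each atom of $\mathcal F_{k-1}$, choose a joint law $\pi_k(dx,dz)$ attaining $V_\infty(\nu_k)$. Conditionally on $\mathcal F_n$, draw independent paths $Z^{(k)}$ with laws $\pi_k(dz\mid x=\xi_k)$. Let $Z$ be the process with these pieces. The law used to draw $Z^{(j)}$ is $\mathcal F_j$-measurable, so the earlier pieces are independent of $(\xi_k,Z^{(k)})$ given $\mathcal F_{k-1}$. Thus

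$$[\![(\xi_k,Z^{(k)})\mid\mathcal F_{k-1},Z^{(1)},\dots,Z^{(k-1)}]\!]=\pi_k.$$

In particular, $(X_k,Z_{k/n})_k$ is a martingale. Given only the earlier pieces, the law of $Z^{(k)}$ is a finite mixture of elements of $Q_\Gamma$, so $[\![Z]\!]\in Q_\Gamma$ by Lemma 3.4. By (12) and monotonicity,

$$J_{V_\infty}(X)=\mathbb E\langle X_n,Z_1\rangle\le V_\infty([\![X_n]\!])\le V_\infty(\mu).$$

Lemma 2.2(ii) then gives $T_nV_\infty(\mu)\le V_\infty(\mu)$. □

*Proof of Theorem 1.1.* Compactness, convexity and attainment were proved in Lemmas 3.4 and 3.5. The functions $V$ and $V_\infty$ are admissible and have the same envelope. By Lemma 2.2(iii), Proposition 3.6 and Proposition 3.1,

$$V_n(\mu)-V_\infty(\mu)=T_nV(\mu)-T_nV_\infty(\mu)\longrightarrow0.\qquad\square$$

**Remark 3.7.** The nondegeneracy condition in A1 was not used. Also, $G$ is already convex, so $\Gamma=G$. Indeed, for $Q\in\Gamma$ and a standard Gaussian vector $Y$, Lemma 2.1(i) with $X=MY$ and $S=\sqrt Q\,Y$ gives the inequality in (3).

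## 4. Convergence of the maximizers

*Proof of Theorem 1.2.* The martingales $L^n$ are bounded in $L^2$, so relative compactness follows from (F6). Consider a subsequence along which the laws of $(L^n_{\lfloor nt\rfloor})_t$ converge to $\mathbb P$.

Apply Proposition 3.1 with $U=V$, $W=V_\infty$ and $\varepsilon$ tending to $0$ slowly enough. Then apply Proposition 3.6. We obtain martingales $(X^n_k,Z^n_{k/n})_k$ with $X^n\in\mathfrak M_n(\mu)$, $[\![Z^n]\!]\in Q_\Gamma$ and

$$\max_k\|X^n_k-L^n_k\|_2\to0,\qquad\mathbb E\langle X^n_n,Z^n_1\rangle\to V_\infty(\mu).$$

By (F6), along a further subsequence, $(X^n_{\lfloor nt\rfloor},Z^n_{\lfloor nt\rfloor/n})_t$ converges in law to a martingale $(X,Z)$. The first limit above gives $[\![X]\!]=\mathbb P$. Tightness of $Q_\Gamma$ gives $\sup_t|Z^n_t-Z^n_{\lfloor nt\rfloor/n}|\to0$ in probability, and its compactness then gives $[\![Z]\!]\in Q_\Gamma$.

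The terminal values converge jointly in law. Testing against Lipschitz convex functions shows that $[\![X_1]\!]\preceq\mu$. The products $\langle X^n_n,Z^n_1\rangle$ are bounded in $L^{4/3}$, so $\mathbb E\langle X_1,Z_1\rangle=V_\infty(\mu)$. Hence $H(\mathbb P)\ge V_\infty(\mu)$. Since $V_\infty$ is nondecreasing, $H\le V_\infty(\mu)$ on $\mathcal M(\preceq_\mu)$, and $\mathbb P$ is a maximizer. □

## 5. Appendix

We have used the following classical facts.

**(F1) Transfer** [4]. Let $\pi$ be a law on a product of two Polish spaces. Let $X$ have the first marginal of $\pi$ as its law, and let $\alpha$ be uniform on $[0,1]$ and independent of $X$. Then $(X,f(X,\alpha))$ has law $\pi$ for some measurable $f$.

**(F2) Maximal coupling.** For probability densities $f,f'$ on $\mathbb R^d$, there are variables $X,X'$ with these densities such that $\mathbb P(X\ne X')=\frac12\|f-f'\|_{L^1}$.

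**(F3) Convex order** [10]. If $\nu\preceq\mu$ in $\Delta^2$, there are variables $L,L'$ with laws $\nu,\mu$ such that $\mathbb E[L'\mid L]=L$.

**(F4) Wasserstein distance** [11]. The space $(\Delta^2,d_{W_2})$ is separable. If $\nu$ is a random law with average $\bar\nu\in\Delta^2$, then $d_{W_2}^2(\bar\nu,\kappa)\le\mathbb E\,d_{W_2}^2(\nu,\kappa)$ for every $\kappa\in\Delta^2$.

**(F5) Continuous martingales** [4, 8]. A continuous martingale in $\mathbb R^d$ satisfies the Burkholder–Davis–Gundy inequality

$$\mathbb E|Z_t-Z_s|^4\le c_d\,\mathbb E\big[(\operatorname{Tr}(\langle Z\rangle_t-\langle Z\rangle_s))^2\big].$$

Laws of continuous processes with $Z_0=0$ and a common bound $\mathbb E|Z_t-Z_s|^4\le C(t-s)^2$ form a tight set, by Kolmogorov's criterion. A continuous supermartingale of finite variation is nonincreasing, by the Doob–Meyer decomposition.

**(F6) Meyer–Zheng topology** [7], used only in section 4. Equip the càdlàg paths on $[0,1]$ with convergence in measure for $dt+\delta_1$. The Meyer–Zheng topology is the corresponding weak convergence of laws. Every sequence of càdlàg martingales bounded in $L^2$ has a subsequence that converges in this sense, and every such limit is the law of a martingale.
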